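# When Does Approximate Distributed Latent Dirichlet Allocation Settle Down?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Word-block AD-LDA is a parallel Gibbs sampler for topic models whose only approximation is a stale vector of topic totals. In experiments its per-step error peaks early and then stays small. We ask whether it must. With two processors we prove that the average error vanishes on large corpora, for every corpus and initialization, without any mixing assumption. The same holds for any fixed number of processors unless topics concentrate in blocks that are sampled together. For balanced runs we prove the heuristically predicted error rate $\sqrt{T/(NP)}$, for $T$ topics, $N$ tokens and $P$ processors. In general, however, the answer is no. One round can increase the relative entropy to the posterior by order $N$ exactly when $P\ge3$. With enough processors, AD-LDA can follow a cycle of period three for exponentially many sweeps, repeatedly sampling a fixed fraction of the corpus with error at least $0.9$.

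**Index Terms**—topic model, parallel processing, Gibbs sampling, stability, error analysis

## 1 Introduction

Latent Dirichlet allocation (LDA) [2] is commonly fitted by collapsed Gibbs sampling [3], which updates one token at a time. Newman et al. [4] introduced AD-LDA, in which processors sample concurrently from outdated counts. Yan et al. [5] and Ihler and Newman [1] partition the vocabulary as well as the documents, so that only the topic totals become outdated.

Ihler and Newman bound the resulting per-step error retrospectively, by how far the totals have moved. They observe that the error peaks while the fit improves fastest and then levels off. Assuming independent assignments, they predict a level of order $\sqrt{T/(NP)}$. Zheng et al. [6] likewise find that the discrepancy in the totals quickly becomes negligible.

A retrospective bound does not say that the totals will ever stop moving. Stale totals cause errors, errors move the totals, and this feedback might sustain itself. Dai et al. [7] report non-convergence in simulations of a different scheme with long delays.

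Existing theory does not decide the matter. Stability and accuracy results for approximate Gibbs samplers cover Gaussian targets with generalized diagonal dominance [8], Dobrushin's condition [9], [10], and strong spatial mixing [11]. Such hypotheses exclude the well-separated modes typical of LDA. Exact parallel samplers are available [12], but they are different Markov chains.

We analyze the feedback along AD-LDA's own trajectory. We prove that it dies out with two processors, and identify the only mechanism that can sustain it with more (Theorem 5). We prove the predicted rate as an upper bound under a condition that can be checked during execution (Theorem 6). We then show that our entropy inequality fails for three processors (Theorem 7), and that with many processors the feedback can persist (Theorem 8). To our knowledge these are the first results on whether the word-block algorithm settles. As in [1], the error is measured per step. We do not bound the distance between stationary distributions.

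## 2 Latent Dirichlet Allocation

Each of $N$ tokens has a document $d\in D$ and a word $w\in W$. An assignment $\mathbf z$ gives each token one of $T$ topics. For Dirichlet parameters $\alpha,\beta>0$, write the smoothed document, word and total counts of topic $t$ as
$$a_{dt}=N_{dt}+\alpha,\qquad b_{wt}=N_{wt}+\beta,\qquad c_t=N_t+|W|\beta .$$
With $\ell=\log\Gamma$, the posterior is $\pi(\mathbf z)\propto e^{L(\mathbf z)}$, where
$$L(\mathbf z)=\sum_{d,t}\ell(a_{dt})+\sum_{w,t}\ell(b_{wt})-\sum_t\ell(c_t).$$
A Gibbs step removes one token from the counts and redraws its topic with probability proportional to $a_{dt}b_{wt}/c_t$. Define
$$F(\mu)=\mathrm{KL}(\mu\,\|\,\pi),\qquad \Lambda=4\log T+\log(1+1/\alpha)+2\log(1+1/\beta).$$

**Theorem 1:** For every distribution $\mu$, we have $F(\mu)\le N\log T+\max L-\min L\le N\Lambda$.

*Proof:* The middle expression bounds $-\log\pi(\mathbf z)$, which gives the first inequality. For the second, let $n_1+\dots+n_T=n$, and sort the $n$ factors in the product of rising factorials $\prod_t(\gamma)_{n_t}$. Factor number $k=0,\dots,n-1$ is at most $\gamma+k$ and at least
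$$\gamma+\lfloor k/T\rfloor\ge\frac{\gamma+k}{T(1+1/\gamma)}.$$
The logarithm of the product therefore varies by at most $n\log(T(1+1/\gamma))$. Apply this to each document with $\gamma=\alpha$, to each word with $\gamma=\beta$, and to the totals with $\gamma=|W|\beta$. □

## 3 Parallel Sampling by Word Blocks

Divide the documents and the words into $P$ groups each, giving $P^2$ blocks of tokens. A *sweep* has $P$ *rounds*. In round $k$, processor $j$ scans, in a fixed order, the block with document group $j$ and word group $j+k-1 \pmod P$. These $P$ *active* blocks share no document or word. Each processor updates its own copy of $\mathbf c$, and the changes are added together after the round.

Let $h_{jt}$ and $h'_{jt}$ count topic $t$ in active block $j$ before and after a round. Let $r_t$ be $|W|\beta$ plus the number of inactive tokens in topic $t$, and put
$$\hat v_{jt}=r_t+\sum_{k\ne j}h_{kt},\qquad v_{jt}=r_t+\sum_{k<j}h'_{kt}+\sum_{k>j}h_{kt}.$$
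We index steps $s$ as though the blocks ran one after another. Step $s$ in block $j$ replaces an old topic $o_s$ by a new topic $n_s$. If $g_t$ counts the block's other tokens currently in topic $t$, the parallel and exact conditionals are
$$\hat p_s(t)\propto\frac{a_{dt}b_{wt}}{\hat v_{jt}+g_t},\qquad p_s(t)\propto\frac{a_{dt}b_{wt}}{v_{jt}+g_t}.$$
AD-LDA draws from $\hat p_s$. Its error, as defined in [1], is $e_s=\frac12\|\hat p_s-p_s\|_1$.

Set $\xi_s(t)=(\hat v_{jt}-v_{jt})/(v_{jt}+g_t)$, which is determined by the earlier steps. Then $p_s\propto\hat p_s(1+\xi_s)$. Normalizing $\hat p_s(1+\xi_s)$ moves it by $|\sum_t\hat p_s(t)\xi_s(t)|$ in $L_1$, so
$$e_s\le\sum_t\hat p_s(t)|\xi_s(t)|. \tag{1}$$

We use two statistics of a round. Its *motion* is
$$M=\sum_tM_t,\qquad M_t=\sum_j\frac{(h'_{jt}-h_{jt})^2}{h_{jt}+h'_{jt}},$$
with $0/0=0$. Next, let $H_t=\sum_jh_{jt}$ and $H'_t=\sum_jh'_{jt}$. Call topic $t$ *crowded* if $\max(H_t,H'_t)>r_t-1$, and define the *crowded flow*
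$$X=\sum_{t\text{ crowded}}|H'_t-H_t|\quad\text{if }P\ge3,\qquad X=0\quad\text{if }P=2.$$

## 4 Analyzing Stability

In this section we assume $|W|\beta\ge1$; the experiments in [1] have $|W|\beta\ge69$. A topic can then be crowded only if a majority of its tokens are active, before or after the round. An evenly spread topic has only a fraction $1/P$ active.

The argument is that moving the counts dissipates relative entropy, while merging the processors' changes can create it. We compare the two amounts.

### 4.1 Forward and Backward Paths

Comparing a path with its time reversal is the method of fluctuation theorems [13], and bounding motion by dissipation is the idea of thermodynamic speed limits [14]. Relative entropy is used to study chains before they mix in [15]. We need the following version of these ideas.

**Theorem 2:** Consider a chain that starts at $\mathbf z\sim\mu$, resamples a fixed sequence of tokens from positive distributions $q_s$, and ends at $\mathbf z'$. Suppose $q_s$ and $u_s\in[-1,2]^T$ depend only on the current assignments of the tokens not being resampled. For any distribution $\nu$, put
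$$\sigma=\log\frac{\mu(\mathbf z)}{\nu(\mathbf z')}+\sum_s\log\frac{q_s(n_s)}{q_s(o_s)},$$
$$U=\sum_s\Big[\log(1+u_s(o_s))+2\log\big(1-\tfrac12u_s(n_s)\big)\Big].$$
Then $\mathbb E\,e^{(U-\sigma)/3}\le1$.

*Proof:* By continuity, assume $-1<u_s<2$. The expectation is the sum over paths of
$$\Big[\mu(\mathbf z)\prod_sq_s(n_s)\big(1-\tfrac12u_s(n_s)\big)\Big]^{2/3}\Big[\nu(\mathbf z')\prod_sq_s(o_s)\big(1+u_s(o_s)\big)\Big]^{1/3}.$$
Let $\bar u_s=\sum_tq_s(t)u_s(t)$. Divide the $s$th factors in the two brackets by $1-\bar u_s/2$ and $1+\bar u_s$ respectively. No summand decreases, because $(1-\bar u_s/2)^{2/3}(1+\bar u_s)^{1/3}\le1$.

The brackets are now probability laws on paths, one generated forward and the other backward. Hölder's inequality bounds the sum by one. □

With $\phi(x)=x\log x$, define
$$\Phi(h,h')=\max_u\big[h\log(1+u)+2h'\log(1-u/2)\big]=\phi(h)+2\phi(h')-3\phi\Big(\frac{h+2h'}3\Big),$$
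$$J(h,h')=\max_u\big[h\log(1+u)+h'\log(1-u)\big]=\phi(h)+\phi(h')-2\phi\Big(\frac{h+h'}2\Big).$$
As a maximum of linear functions, $J$ is subadditive. If $I$ is the interval between $h$ and $h'$, direct integration gives
$$\Phi=\int_I\min(|y-h|,2|y-h'|)\frac{dy}y,$$
$$J=\int_I\min(|y-h|,|y-h'|)\frac{dy}y=\frac12\iint_{I\times I}\frac{dy\,dy'}{y+y'}. \tag{2}$$
The two tent functions have areas $(h-h')^2/3$ and $(h-h')^2/4$, and the first lies above the second. Hence
$$\Phi(h,h')-J(h,h')\ge\frac{(h-h')^2}{12(h+h')}. \tag{3}$$

### 4.2 Error Bounds from Any Initialization

Within one block, the ratios $\hat p_s(n_s)/\hat p_s(o_s)$ telescope into ratios of gamma functions. For a round from $\mathbf z$ to $\mathbf z'$ this gives
$$\sum_s\log\frac{\hat p_s(n_s)}{\hat p_s(o_s)}=L(\mathbf z')-L(\mathbf z)+\sum_tG_t. \tag{4}$$
Here, with $c$ the initial value of $c_t$, $\Delta_j=h'_{jt}-h_{jt}$ and $\Delta=\sum_j\Delta_j$,
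$$G_t=\ell(c+\Delta)-\ell(c)-\sum_j\big[\ell(c+\Delta_j)-\ell(c)\big].$$
Thus $G_t$ measures how much the processors together overestimate their gain in $L$.

**Theorem 3:** If $P=2$, or if $t$ is not crowded, then $G_t\le\sum_jJ(h_{jt},h'_{jt})$. If $P\ge3$, then every topic satisfies $G_t\le|\Delta|\log P$.

*Proof:* We drop the index $t$, and use $0<\ell''(x)=\sum_{k\ge0}(x+k)^{-2}\le1/(x-1)$ for $x>1$.

For $P=2$, let $I_j$ be the interval between $h_j$ and $h'_j$. Since $r\ge1$,
$$G=\int_{h_1}^{h'_1}\!\!\int_{h_2}^{h'_2}\ell''(r+y+y')\,dy'\,dy\le\iint_{I_1\times I_2}\frac{dy\,dy'}{y+y'}.$$
The kernel $1/(y+y')=\int_0^\infty e^{-\lambda y}e^{-\lambda y'}d\lambda$ is positive semidefinite. The last integral is therefore at most the average of the integrals over $I_1^2$ and $I_2^2$. Now apply (2).

For general $P$, let $f(x)=\ell(c+x)-\ell(c)-x\ell'(c)$, which is convex and nonnegative. With $I$ the interval between $H$ and $H'$,
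$$G=f(\Delta)-\sum_jf(\Delta_j)\le f(\Delta)=\int_I|H'-y|\,\ell''(r+y)\,dy. \tag{5}$$
If the topic is not crowded, then $\ell''(r+y)\le1/(y+y')$ for all $y'\in I$. Write $|H'-y|$ as an integral over $y'$ between $y$ and $H'$. The resulting triangle is half of $I^2$, so $G\le J(H,H')\le\sum_jJ(h_j,h'_j)$.

Finally, let $P\ge3$. If $\Delta\le0$, the integrand in (5) is at most one, so $G\le|\Delta|\le|\Delta|\log P$. If $\Delta>0$, convexity and $\ell''(c+x)\le1/x$ give
$$G\le f(\Delta)-Pf(\Delta/P)=\int_0^\Delta\big[\ell'(c+y)-\ell'(c+y/P)\big]dy\le\Delta\log P.\qquad\square$$

**Theorem 4:** If $m$ rounds of AD-LDA take the law $\mu$ to the law $\nu$, then
$$F(\nu)+\frac1{12}\,\mathbb E\sum M\le F(\mu)+(\log P)\,\mathbb E\sum X+6mPT\log(N+1),$$
where the sums are over rounds.

*Proof:* Call the list of all $h_{jt},h'_{jt}$ in these rounds a *history*. There are at most $(N+1)^{2mPT}$ histories. Fix one. It determines every $\hat v_{jt}$, and with these values held fixed, the formula for $\hat p_s$ defines distributions $q_s$ as in Theorem 2. In block $j$, let $u_s(t)$ attain the maximum defining $\Phi(h_{jt},h'_{jt})$.

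A path with this history has the same probability under that chain as under AD-LDA. On such a path $U=\sum\Phi(h_{jt},h'_{jt})$, and by (4),
$$\sigma=\log\frac{\mu(\mathbf z)}{\pi(\mathbf z)}-\log\frac{\nu(\mathbf z')}{\pi(\mathbf z')}+\sum G_t .$$
Restrict the expectation in Theorem 2 to these paths, and sum over histories. Under AD-LDA,
$$\mathbb E\exp\Big(\tfrac13\Big[\sum\Phi-\sigma\Big]\Big)\le(N+1)^{2mPT}.$$
Jensen's inequality yields $\mathbb E[\sum\Phi-\sum G_t]\le F(\mu)-F(\nu)+6mPT\log(N+1)$. Theorem 3 and (3) finish the proof. □

It remains to convert motion into error, without assuming that every topic is large.

**Theorem 5:** Run $K$ sweeps on any corpus, with any partition and initialization. Let $\bar X=\mathbb E\sum X/(KN)$ and
$$\eta=12P\Big(\frac\Lambda K+\frac{6P^2T\log(N+1)}N+\bar X\log P\Big).$$
Then
$$\frac1{KN}\,\mathbb E\sum_se_s\le\sqrt{8\eta}+\eta(1+\log N).$$
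For $P=2$ this holds with $\eta=24\Lambda/K+576\,T\log(N+1)/N$.

*Proof:* By (1), $\mathbb Ee_s\le\mathbb E|\xi_s(n_s)|$. When a block draws topic $t$ for the $(k+1)$st time in a round, $g_t\ge k$. Therefore
$$\mathbb E\sum_se_s\le\mathbb E\sum_{\text{rounds}}\sum_{j,t}|v_{jt}-\hat v_{jt}|\sum_{k=0}^{h'_{jt}-1}\frac1{v_{jt}+k}. \tag{6}$$
Fix a term and drop its indices. Let $S=\sum_{k<j}h_{kt}$ and $S'=\sum_{k<j}h'_{kt}$, so that $v-\hat v=S'-S$ and $S'\le v$. By Cauchy–Schwarz,
$$(v-\hat v)^2\le M_t(S+S')\le M_t\big(2v+|v-\hat v|\big).$$
Hence $|v-\hat v|\le\sqrt{2vM_t}+M_t$.

Since $v\ge1$, the inner sum in (6) is at most $1+\log N$. It is also at most $v^{-1/2}\sum_{k<h'}(1+k)^{-1/2}\le2\sqrt{h'/v}$. The term is thus at most $\sqrt{8M_th'_{jt}}+M_t(1+\log N)$.

The counts $h'_{jt}$ sum to $KN$ over the run. Theorems 1 and 4 with $m=KP$ give $P\,\mathbb E\sum M\le\eta KN$. Another application of Cauchy–Schwarz proves the claim. □

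Fix $P,T,\alpha,\beta$, and let $N\to\infty$ and $K/\log N\to\infty$. With two processors the average error tends to zero, uniformly over corpora and vocabularies. With more, it can stay bounded away from zero only if crowded topics keep gaining or losing at least order $N/\log N$ tokens per sweep on average.

### 4.3 Scaling Analysis

Counting histories loses factors of $P$ and $\log N$, which we can avoid when topics are well spread. Call a run *$\rho$-balanced* if $h_{jt},h'_{jt}\le\rho r_t/P$ for all $j,t$ in every round. Even spreading corresponds to $\rho\approx1/P$. The condition involves only counts that the monitoring algorithm of [1] already collects.

**Theorem 6:** Let $\rho\le1/17$, and run $K$ sweeps from $\mathbf z\sim\mu$ to $\mathbf z'$. Put
$$\sigma=\log\big(T^N\mu(\mathbf z)\big)+L(\mathbf z')-L(\mathbf z)\le N\Lambda .$$
With probability at least $1-3\delta$, either the run is not $\rho$-balanced or
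$$\sum_se_s^2\le48\rho^2(\sigma+6KPT)+5\log(1/\delta).$$

*Proof:* We first bound the staleness under the exact sampler, using a Gaussian mixture of exponential bounds as in [16]. Apply Theorem 2 with $q_s=p_s$ and $\nu$ uniform, which gives the stated $\sigma$.

Fix $j$, and fix a real number $\zeta$ for each round and topic. Put $V=\rho r_t$. In the blocks preceding $j$, take $u=\zeta/\sqrt V$ if $V\ge1$ and $|\zeta|\le\sqrt V/2$. In all other cases take $u=0$. This is allowed because $r_t$ depends only on inactive tokens.

On a balanced run, the partial sums $S,S'$ of the previous proof are at most $V$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, each round and topic contributes at least $u(S-S')/3-Vu^2/2$ to $U/3$. Now average over independent standard normal $\zeta$. For $V\ge1$, the corresponding factor of $e^{U/3}$ has average at least
$$\frac1{\sqrt{2\pi}}\int_{|\zeta|\le\sqrt V/2}\exp\Big(\frac{\zeta(S-S')}{3\sqrt V}-\zeta^2\Big)d\zeta\ge\exp\Big(\frac{(S-S')^2}{36V}-2\Big),$$
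because the domain contains every point within $1/3$ of the maximizer. For $V<1$ we have $S=S'=0$ and the factor equals one, so the same lower bound holds.

Let $\Psi_j=\sum_{\text{rounds},t}(v_{jt}-\hat v_{jt})^2/r_t$ and $\Psi=P^{-1}\sum_j\Psi_j$. Averaging over $j$ and using convexity,
$$\mathbb E_{\rm exact}\Big[\mathbf 1_{\rm balanced}\exp\Big(\frac\Psi{36\rho}-\frac\sigma3-2KPT\Big)\Big]\le1. \tag{7}$$

We now pass to AD-LDA. Write $l=\log(1/\delta)$ and
$$\lambda=\sum_s\log\frac{\hat p_s(n_s)}{p_s(n_s)},\qquad y_s=\sum_t\hat p_s(t)\xi_s(t)^2,\qquad Y=\sum_sy_s.$$
Balanced runs have $|\xi_s|\le\rho$. For each of the following bounds, Markov's inequality shows that the probability of a balanced run violating it is at most $\delta$.

1. $\Psi\le36\rho(\sigma/3+2KPT+\lambda+l)$. This follows from (7), since $e^{-\lambda}$ is the likelihood ratio of the exact sampler to AD-LDA.

2. $\lambda\le2Y+l$. Indeed, $e^\lambda/\prod_s\sum_t\big(\hat p_s(t)^2/p_s(t)\big)$ has mean one. On balanced runs, $1/(1+\xi)\le1-\xi+\xi^2/(1-\rho)$ gives
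$$\sum_t\frac{\hat p_s(t)^2}{p_s(t)}=\mathbb E_{\hat p_s}[1+\xi_s]\;\mathbb E_{\hat p_s}\Big[\frac1{1+\xi_s}\Big]\le1+2y_s .$$

3. $Y\le2\rho\Psi+2l$. Let $x_s=\min(1,\xi_s(n_s)^2)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\sum_s(\frac12\mathbb E[x_s\mid\text{past}]-x_s)$ has mean at most one. On balanced runs $\mathbb E[x_s\mid\text{past}]=y_s$, and $\sum_sx_s\le\sum h'_{jt}(v_{jt}-\hat v_{jt})^2/r_t^2\le\rho\Psi$.

Together these give $Y\le24\rho^2(\sigma+6KPT)+144\rho^2(Y+l)+2l$. The result follows because $144\rho^2<1/2$ and, by (1), $e_s^2\le y_s$. □

For $\rho=O(1/P)$ and fixed $\delta$, the root mean square error of a balanced run is
$$O\Bigg(\sqrt{\frac T{NP}}+\frac1P\sqrt{\frac{\max(\sigma,0)}{KN}}+\frac1{\sqrt{KN}}\Bigg).$$
The first term is the rate predicted in [1]. Under uniform initialization, $\sigma$ is exactly the observed gain in log-likelihood. The second term therefore bounds the early excess error by the improvement in fit, in line with the association reported there.

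## 5 Unstable Examples

Both examples use herding on stale information, a phenomenon familiar from load balancing [17]. Several processors enter a nearly empty topic at once, each acting as though it were alone.

**Three processors.** For $P=2$, Theorem 4 shows that a round increases $F$ by at most $12T\log(N+1)$. In the next example, each token entering the empty topic dissipates about one nat, while merging creates about $\log P$. The sign changes between $P=2$ and $P=3$.

**Theorem 7:** For every $P\ge3$ and $\alpha,\beta>0$, there are corpora with $T=2$ and $N\to\infty$, and initial assignments, for which one round increases $F$ by $\Omega(N)$.

*Proof:* Take $P$ words, one per word group. Give processor $j$ a total of $n$ documents, each with one token of word $j$ and $k$ tokens of word $j+1 \pmod P$. Start every token in topic 1, leaving topic 0 empty. The initial law $\mu$ is a point mass, so (4) gives, for the first round,
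$$F(\nu)-F(\mu)=\mathbb E\Big[G_0+G_1+\sum_s\log\hat p_s(1)\Big].$$
Let $\omega=P\alpha/(k+\alpha)$. After a processor has moved $y$ tokens, its odds for topic 0 are
$$\frac\alpha{k+\alpha}\cdot\frac{y+\beta}{y+P\beta}\cdot\frac{Pn(k+1)-y-1+P\beta}{n(k+1)-y-1+\beta}.$$
The last factor lies in $[P,P(1+1/k)]$. The odds thus lie in $[\omega/P,\omega(1+1/k)]$, and $\sum_s\log\hat p_s(1)\ge-Pn\omega(1+1/k)$.

Let $n\to\infty$ with $k$ fixed. After $\sqrt n$ steps, $y\to\infty$ in probability, and the middle factor tends to one. By the martingale law of large numbers, each processor moves $n\omega(1+O(1/k))$ tokens with probability tending to one. On this event Stirling's formula gives $G_0=Pn\omega(\log P+O(1/k))+o(n)$.

Both $G_0$ and $G_1$ are always nonnegative, since $\ell$ is convex and each topic's increments share a sign. Hence
$$F(\nu)-F(\mu)\ge Pn\omega\big(\log P-1-O(1/k)\big)-o(n).$$
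As $\log P>1$, a large fixed $k$ proves the claim. □

**A persistent cycle.** We next make the herding recur. A shared topic collapses for two sweeps. In the third it spreads on every processor at once, through a chain of three increasingly large groups of tokens.

**Theorem 8:** There is an absolute constant $P_0$ with the following property. For every $P\ge P_0$ and $\alpha,\beta>0$, there are $\gamma>0$ and corpora with $3P$ documents, $3P$ words and $N\to\infty$ such that, with $T=P+1$ and a suitable initial assignment, the following holds with probability at least $1-e^{-\gamma N}$. Throughout the first $e^{\gamma N}$ sweeps, one topic total rises and falls by at least $\gamma N$ with period three, and every third sweep has at least $\gamma N$ steps with $e_s\ge0.9$.

*Proof:* We choose a large absolute integer $R$, then any $P\ge R^{11}$, then a small $\varepsilon=\varepsilon(R,P)$. Finally we let $n\to\infty$ through multiples of four. All counts and lengths are in units of $n$. The symbols $\asymp,\lesssim,\gtrsim$ and $O$ hide absolute constants.

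*The corpus.* Processor $j$ has three private documents and three private words, forming document group $j$ and word group $j$. The token counts are

| | $w_0$ | $w_1$ | $w_2$ |
|---|---|---|---|
| $d_0$ | $PR^7$ | $R^6$ | $R^{12}$ |
| $d_1$ | $R^4$ | $R^4$ (cell $A_1$) | $0$ |
| $d_2$ | $R^{10}$ | $R^6$ (cell $A_2$) | $R^{10}$ (cell $A_3$) |

The processor scans row by row, one cell at a time from left to right. Only the first round of each sweep is nonempty.

The topics are $0,\dots,P$. Initially the cells $A_i$ are in topic 0, and the processor's other tokens are in topic $j$. Let $x_i$ be the current count of topic 0 in $A_i$. Call a token a *stray* if its topic is outside $\{0,j\}$, or if it has topic 0 and lies outside the $A_i$.

*The phases.* We show that all processors pass together through three phases, each processor having at most $\varepsilon$ strays at the end of every sweep.

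- Phase 0: at least 90% of each $A_i$ is in topic 0.
- Phase 1: $(x_1,x_2,x_3)\asymp(R,R^3,R^5)$, and the third quarter of each cell alone contributes this order.
- Phase 2: $(x_1,x_2,x_3)\asymp(1,1,1)$, and the second quarter of each cell alone contributes this order.

The first two transitions fix the constants in phases 1 and 2. Phase 0 has an explicit constant, so constants do not accumulate from cycle to cycle.

*Concentration.* Consider any interval of consecutive steps in one processor's sweep. We require that the number of draws of topic 0, and the number of strays drawn, each lie within $\varepsilon/2$ of the sum of their conditional probabilities. By Azuma's inequality and a union bound, this holds for all intervals in the first $e^{\gamma N}$ sweeps with probability at least $1-e^{-\gamma N}$, for small $\gamma$. We argue deterministically on this event.

*The conditionals.* Suppose the processor has so far drawn at most $\varepsilon$ strays in this sweep, and so holds at most $2\varepsilon$. Topic $j$ has document counts $\asymp(PR^7,R^4,R^{10})$ and word counts $\asymp(PR^7,R^6,R^{12})$. Every nonzero topic has total $\asymp PR^7$.

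Put $\kappa=R^{10},R^5,1$ for a sweep starting in phase $0,1,2$ respectively. The local total of topic 0 stays $\asymp P\kappa$, because the processor's own contribution is at most $3R^{10}\le P$. The odds of topic 0 against topic $j$ in $A_1,A_2,A_3$ are therefore of order
$$\frac{x_1(x_1+x_2)}{R^3\kappa},\qquad\frac{(x_2+x_3)(x_1+x_2)}{R^9\kappa},\qquad\frac{(x_2+x_3)x_3}{R^{15}\kappa}, \tag{8}$$
where strays and priors change each factor in the numerators by $O(\varepsilon)$.

*Strays stay rare.* Topic 0 has count $O(\varepsilon)$ in $d_0$ and in $w_0$. In a cell $(d,w_0)$ its odds are $\lesssim\varepsilon R^{10}/(Pa_{dj})$, and the cell has size $\lesssim a_{dj}$. The same holds for a cell $(d_0,w)$, with $b_{wj}$ in place of $a_{dj}$. These cells contribute $O(\varepsilon/R)$ to the sum of stray probabilities.

A topic outside $\{0,j\}$ has count $O(\varepsilon)$ in both the document and the word. Such topics contribute at most $C(R,P)\varepsilon^2$ in all. The whole sum is thus below $\varepsilon/4$, and at most $3\varepsilon/4$ strays are drawn. By induction on the steps, our supposition never fails. All old strays have been resampled when the sweep ends.

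*Two sweeps of collapse.* Start in phase 0 or 1, and consider the scan of $A_i$, whose old count has order $m$. In (8), earlier cells have their new counts and later cells their old counts. Substituting $x_i\asymp m$, and multiplying the odds by the cell size, gives the following orders.

| Start | Old counts | Odds | New counts |
|---|---|---|---|
| Phase 0 | $R^4,\ R^6,\ R^{10}$ | $R^{-3},\ R^{-3},\ R^{-5}$ | $R,\ R^3,\ R^5$ |
| Phase 1 | $R,\ R^3,\ R^5$ | $R^{-4},\ R^{-6},\ R^{-10}$ | $1,\ 1,\ 1$ |

For the upper bounds, $x_i\lesssim m$ holds until the new count reaches $m$. Up to that time the new count is $O(m/R)$ by the table, so that time never comes.

For the lower bounds, use the old tokens not yet scanned. From phase 0, the fourth quarter keeps $x_i\gtrsim m$ while the third is scanned. From phase 1, the third quarter does so while the second is scanned. The odds are small, so the probabilities have the same order. This proves the transitions $0\to1\to2$.

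*One sweep of growth.* Start in phase 2, so $\kappa=1$. While $A_1$ is scanned, $x_2\gtrsim1$. If $A_1$ ends 90% full, then $x_1\gtrsim R^4$ while $A_2$ is scanned. If $A_2$ ends 90% full, then $x_2\gtrsim R^6$ while $A_3$ is scanned.

Let $m_0\le1$ be an absolute lower bound on the old count in each second quarter. In all three cases, whenever $x_i\ge m_0$, (8) gives odds at least $\theta Rx_i/|A_i|$ for an absolute $\theta>0$. Topic 0 then has probability at least $\frac13\min(1,\theta Rx_i/|A_i|)$.

If $x_i\ge m\ge m_0$ throughout a stretch of length $9\max(m,|A_i|/(\theta R))$, the stretch produces at least $3m-\varepsilon/2\ge2m$ new tokens of topic 0. These remain for the rest of the sweep. The first stretch, with $m=m_0$, fits in the first quarter, where the old tokens guarantee $x_i\ge m_0$.

Repeated doubling reaches $x_i\ge|A_i|/\sqrt R$ within length
$$O\big(|A_i|/\sqrt R+|A_i|(\log R)/R\big)\le|A_i|/20.$$
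For the remainder of the cell the odds are at least $\theta\sqrt R$, so $\hat p_s(0)\ge0.99$. Each cell in turn ends at least 90% full, which proves $2\to0$.

*The error.* In the growth sweep, take $j>P/2$. The preceding processors have filled their cells, so the exact total of topic 0 is $\gtrsim PR^{10}$. By (8) with $\kappa=R^{10}$, we have $p_s(0)\lesssim R^{-5}$ throughout $A_3$. But $\hat p_s(0)\ge0.99$ on 95% of that cell. These steps have $e_s\ge0.9$ and form a fraction of the corpus independent of $n$. The total of topic 0 cycles through the orders $PR^{10}$, $PR^5$ and $P$. □

No word is shared between processors in this corpus, so Theorem 8 also holds for the original AD-LDA of [4]. The cycle is caused by parallelism alone. For the sequential sampler, the proof of Theorem 4 applies with $v$ in place of $\hat v$ and $G_t=0$. That rules out motion of order $N$ per sweep persisting with high probability.

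## 6 Conclusion

The stability of the topic totals in word-block AD-LDA can be proved without knowing how fast the sampler mixes. It always holds with two processors, and it holds with more when topics are not crowded into simultaneously active blocks. Some such condition is necessary, since enlarging the corpus does not remove the error of a cycling run. A partition that groups related documents with their vocabulary may therefore save communication at a cost in stability.

Our cycle needs a very large $P_0$, a constructed corpus and a chosen initialization, and we do not claim that it occurs on natural text. Theorem 7 gives the exact threshold for a single round. The least number of processors that permits a persistent cycle remains open, as does the existence of cycles reached from a uniform initialization.
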